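# Rademacher and Gaussian Complexities: The Optimal Constant Modulo $L_1$ Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rademacher and gaussian complexities of a function class can differ by a factor of order $\sqrt{\log n}$, and symmetrization can lose a factor of two. We show that these factors become $1+\varepsilon$ if each function may be moved, in the empirical $L_1$ norm, by $K(\varepsilon)$ times the complexity. For every class that is bounded on a fixed sample, there is such a perturbation whose Rademacher and gaussian complexities are both at most $1+\varepsilon$ times the smaller of the two original ones. For i.i.d. samples and countable classes of square-integrable, mean-zero functions, the same holds in expectation, with the uniform deviation as a third quantity. No bound on entropy or dimension is assumed. This replaces the unspecified constant in the gaussian part of the Bednorz–Latała and Bednorz–Martynek lower bounds by $1+\varepsilon$. Examples show that no constant below one is possible, and that the perturbation cannot be of smaller order than the complexity.

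## 1 Introduction

A data-dependent risk bound replaces the uniform deviation of sample averages by the correlation of a function class with random noise. Bartlett and Mendelson [1] use two kinds of noise. Random signs arise from symmetrization, and gaussian variables are better suited to structural results. Each passage from one quantity to another loses a factor. We ask how far these factors can be reduced.

**Definition 1.** For a class $F$ of real functions and a sample $X_1,\dots,X_n$, let
$$\hat R_n(F)=\mathbf E_\sigma\sup_{f\in F}\Big|\frac2n\sum_{i=1}^n\sigma_if(X_i)\Big|,\qquad \hat G_n(F)=\mathbf E_g\sup_{f\in F}\Big|\frac2n\sum_{i=1}^ng_if(X_i)\Big|,$$
where the $\sigma_i$ are independent uniform signs and the $g_i$ are independent standard gaussians. For an i.i.d. sample from $P$, let $R_n(F)$ and $G_n(F)$ be the expectations of these quantities, and let
$$Z_n(F)=\mathbf E\sup_{f\in F}\Big|\frac2n\sum_{i=1}^n\big(f(X_i)-Pf\big)\Big|.$$
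Write $\|f\|_{1,n}=\frac1n\sum_i|f(X_i)|$. When the sample is fixed, we identify functions with vectors in $\mathbb R^n$.

Lemma 1 of [1] compares the two complexities. Its standard sharper form is
$$\sqrt{2/\pi}\,\hat R_n(F)\le \hat G_n(F)\le\sqrt{2\ln(2n)}\,\hat R_n(F).\tag{1}$$
The risk bounds of [1] rest on symmetrization. For mean-zero functions, that inequality and its converse read
$$R_n(F)/2\le Z_n(F)\le 2R_n(F).\tag{2}$$
Neither the factor $\sqrt{\ln n}$ in (1) nor the factor $2$ on the right of (2) can be removed. Bednorz and Latała, in their solution of the Bernoulli conjecture, identified the only source of the first factor.

**Theorem 1 ([2]).** *For every bounded $F\subset\mathbb R^n$ there is a map $f\mapsto f'\in\mathbb R^n$, with image $F'$, such that $\sup_f\|f-f'\|_{1,n}\le C\hat R_n(F)$ and $\hat G_n(F')\le C\hat R_n(F)$, where $C$ is an absolute constant.*

This is a lower bound on $\hat R_n(F)$ that holds for every class. Our first result shows that its second constant can be taken arbitrarily close to one, and that the same perturbation also removes the factor $\sqrt{2/\pi}$ from (1). Put
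$$K(\varepsilon)=\exp\big(C\varepsilon^{-2}\ln(2/\varepsilon)\big)$$
for a sufficiently large absolute constant $C$.

**Theorem 2.** *Let $0<\varepsilon<1$, let $F\subset\mathbb R^n$ be bounded, and set $m=\min\{\hat R_n(F),\hat G_n(F)\}$. There is a map $f\mapsto f'\in\mathbb R^n$, with image $F'$, such that*
$$\sup_{f\in F}\|f-f'\|_{1,n}\le K(\varepsilon)\,m,\qquad \max\{\hat R_n(F'),\hat G_n(F')\}\le(1+\varepsilon)\,m.$$

Bednorz and Martynek [3, 13] proved the analog of Theorem 1 for empirical processes. It can be sharpened in the same way, which removes the factors in (2) as well.

**Theorem 3.** *Let $0<\varepsilon<1$, let $F\subset L_2(P)$ be a countable class of mean-zero functions, and suppose that $m=\min\{Z_n(F),R_n(F),G_n(F)\}$ is finite. There is a map $f\mapsto f'$ into the mean-zero functions of $L_2(P)$, with image $F'$, such that*
$$\mathbf E\sup_{f\in F}\|f-f'\|_{1,n}\le K(\varepsilon)\,m,\qquad \max\{Z_n(F'),R_n(F'),G_n(F')\}\le(1+\varepsilon)\,m.$$

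The class $F'$ depends on $P$ and $n$. Thus Theorem 3 locates the loss in symmetrization, but does not by itself give a computable penalty.

In both theorems, $1+\varepsilon$ cannot be replaced by a constant below one, whatever finite constant replaces $K(\varepsilon)$. If the perturbation is charged for, the two complexities become asymptotically equal, uniformly over all classes and sample sizes. For $\lambda>0$ define
$$\hat R_n^\lambda(F)=\inf_{f\mapsto f'}\Big\{\hat R_n(F')+\lambda\sup_f\|f-f'\|_{1,n}\Big\},$$
and define $\hat G_n^\lambda(F)$ in the same way.

**Theorem 4.** *There are absolute constants $c,C,\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$,*
$$c\lambda^2\le\sup_{n,F}\Big|\ln\frac{\hat G_n^\lambda(F)}{\hat R_n^\lambda(F)}\Big|\le C\sqrt{\frac{\ln\ln(1/\lambda)}{\ln(1/\lambda)}},$$
*where $F$ ranges over the bounded subsets of $\mathbb R^n$ that contain a nonzero vector.*

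We do not determine the exact rate in Theorem 4, or whether $K(\varepsilon)$ must grow as $\varepsilon\to0$.

Earlier comparisons with leading constant one are invariance principles. These include the results of Talagrand [12], Carmona and Hu [5] and Sharma [11] for expected maxima, and the high-dimensional central limit theorems of [7], recently sharpened in [8]. Their error terms involve the cardinality of the class. Theorems 2 and 3 also apply when the sums are far from gaussian and the original complexities are not close.

Combining such a principle with Theorem 1 is not enough. One can truncate $F$ until the two complexities of what remains agree, but this does not compare the truncated class with $F$. The discarded part may be much larger in $L_1$ than $\hat R_n(F)$, so the triangle inequality is of no use. Our main step shows that this part cannot cancel a significant fraction of the complexity of the rest.

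Several tools are borrowed. The interpolation is of Slepian–Stein type, as in [6, 7]. The smooth maximum is McFadden's nested logit [9], whose dual is a multiscale entropy of the kind used in [4]. Truncation of chaining increments is classical [10, 13].

Section 2 proves the comparison inequality. Section 3 deduces Theorems 2 and 3 for finite classes, and Appendix A extends them to infinite ones. Section 4 gives the examples and proves Theorem 4.

## 2 A Comparison Inequality

Throughout, $C$ and $c$ denote positive absolute constants, not always the same. Let $T$ be a finite set with a pseudometric $d$. For $x\in\mathbb R^T$ we write $\max x=\max_tx_t$, and we take $|x|$, $x^+$ and $x^-$ coordinatewise. Call $v\in\mathbb R^T$ *Lipschitz* if $|v_s-v_t|\le d(s,t)$ for all $s,t$.

An *admissible sequence* is a sequence $(\mathcal A_k)_{k\ge0}$ of successively finer partitions of $T$, with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. The cell of $\mathcal A_k$ containing $t$ is $A_k(t)$. For $p=1,2$, Talagrand's functionals are
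$$\gamma_p(T,d)=\inf_{(\mathcal A_k)}\max_t\sum_{k\ge0}2^{k/p}\operatorname{diam}A_k(t).$$
We shall use the numerical bound
$$\sum_{k\ge1}2^{2^k}e^{-2^{k+1}}<1.\tag{3}$$

**Theorem 5.** *Let $(V_i,Q_i)$, $1\le i\le n$, be independent pairs of centered, square-integrable random vectors in $\mathbb R^T$, with each $V_i$ Lipschitz almost surely. Let $\Gamma$ be a centered gaussian vector with the covariance of $\sum_iV_i$, and put*
$$\gamma=\gamma_1(T,d),\qquad L=\mathbf E\max\sum_i|Q_i|.$$
*For all $a\in\mathbb R^T$, $0<\delta<1/4$ and $0<\eta\le\delta/16$,*
$$\mathbf E\max\big(a+(1-4\delta)\Gamma\big)\le\mathbf E\max\Big(a+\sum_i(V_i+Q_i)\Big)+\frac{16\gamma}\eta+\frac{16\eta L}\delta,\tag{4}$$
$$\mathbf E\max\Big(a+\sum_iV_i\Big)\le\mathbf E\max\Big(a+\frac\Gamma{1-4\eta}\Big)+\frac{16\gamma}\eta.\tag{5}$$

Here $Q_i$ may depend arbitrarily on $V_i$ and need not be bounded. What matters in (4) is that the coefficient of $L$ can be made small.

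### 2.1 A Smooth Maximum

For a smooth $U:\mathbb R^T\to\mathbb R$, write $\pi(x)=\nabla U(x)$, $H_x(u,u')=D^2U(x)[u,u']$ and $H_x(u)=H_x(u,u)$.

**Lemma 1.** *Let $\eta>0$ and $\gamma'>\gamma_1(T,d)$. There is a smooth $U$ with bounded Hessian such that, at every $x$, the vector $\pi(x)$ is a probability vector and the following hold.*

1. *$\max x-16\gamma'/\eta\le U(x)\le\max x$.*
2. *$H_x(u,u')=\sum_{s,t}q_{st}(u_s-u_t)(u'_s-u'_t)$, where $q_{st}=q_{ts}\ge0$ depend on $x$, and*
$$\sum_{s:\,d(s,t)\ge\rho}q_{st}\le\frac{\eta\,\pi_t(x)}{2\rho}\qquad(t\in T,\ \rho>0).$$
3. *For every Lipschitz $v$ and every $u$,*
$$|D^3U(x)[v,v,u]|\le4\eta\sqrt{H_x(v)H_x(u)}.$$

*Proof.* Choose an admissible sequence that ends in singletons and has $\sum_k2^k\operatorname{diam}A_k(t)<\gamma'$ for all $t$. Adding a small multiple of the discrete metric to $d$ preserves this inequality and only strengthens parts 2 and 3. So we may assume that $d$ is a metric.

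For a cell $A$ with at least two points, let $\tau_A$ be the least integer power of $4$ that is at least $\operatorname{diam}A$. Put $\tau_A=0$ for singletons. Form a tree with root $T$, in which the children of a nonsingleton node $A$ are the maximal cells $B\subset A$ with $\tau_B<\tau_A$. They partition $A$.

Let $k(B)$ be the first $k$ with $B\in\mathcal A_k$. Set $\omega_B=\exp(-2^{k(B)+1})$ and $\theta_A=\tau_A/\eta$, and define
$$U_{\{t\}}(x)=x_t,\qquad U_A=\theta_A\ln\sum_{B\text{ child of }A}\omega_Be^{U_B/\theta_A},\qquad U=U_T.$$

By (3), the weights at each node sum to at most one, so $U\le\max x$. Let $B\ni t$ be a child of $A$. By maximality of $B$, the cell $A_{k(B)-1}(t)$ has diameter at least $\tau_A/4$. Hence
$$U_A\ge U_B-\theta_A2^{k(B)+1}\ge U_B-\frac{16}\eta\,2^{k(B)-1}\operatorname{diam}A_{k(B)-1}(t).$$
The indices $k(B)$ along the path to $t$ are distinct. Summing along this path proves part 1.

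Now descend from the root at random, moving from $A$ to its child $B$ with probability $\omega_Be^{(U_B-U_A)/\theta_A}$. Call the nodes visited $N_0,N_1,\dots$. By the chain rule, $\pi(x)$ is the law of the final leaf $t$, and $u_A:=DU_A[u]$ is the conditional mean of $u_t$ given $t\in A$.

Put $\theta_j=\theta_{N_j}$ and $M_j(u)=u_{N_{j+1}}-u_{N_j}$. The $M_j(u)$ are martingale differences. All sums below stop when a leaf is reached. With expectation and covariance taken over the random child $B$, differentiation gives
$$D^2U_A[u,u']=\mathbf E\,D^2U_B[u,u']+\operatorname{Cov}(u_B,u'_B)/\theta_A,\tag{6}$$
and therefore
$$H_x(u,u')=\mathbf E\sum_jM_j(u)M_j(u')/\theta_j.\tag{7}$$
In particular, the Hessian is bounded.

For a nonsingleton node $A$, let $\beta_A=1/\theta_A-1/\theta_{\mathrm{parent}(A)}>0$, with $\beta_T=1/\theta_T$. Since $1/\theta_j=\sum_{l\le j}\beta_{N_l}$, orthogonality of martingale differences turns (7) into
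$$H_x(u,u')=\sum_A\pi(A)\beta_A\operatorname{Cov}_{\pi(\cdot|A)}(u,u').$$
This is the form in part 2, with $q_{st}=\frac12\sum_{A\ni s,t}\beta_A\pi_s\pi_t/\pi(A)$. Only nodes with $\tau_A\ge\rho$ contain pairs at distance at least $\rho$. The sum of $\beta_A$ over such nodes containing $t$ telescopes to at most $\eta/\rho$. This proves part 2.

Differentiating (6) once more gives
$$\begin{aligned}D^3U_A[v,v,u]={}&\mathbf E\,D^3U_B[v,v,u]+\theta_A^{-2}\,\mathbf E(v_B-v_A)^2(u_B-u_A)\\&+\theta_A^{-1}\Big(\operatorname{Cov}(u_B,D^2U_B[v,v])+2\operatorname{Cov}(v_B,D^2U_B[v,u])\Big).\end{aligned}$$
Iterating, and using (7) within each subtree, we find that $D^3U[v,v,u]$ equals
$$\mathbf E\left[\sum_j\frac{M_j(v)^2M_j(u)}{\theta_j^2}+\sum_{j<l}\frac{M_j(u)M_l(v)^2+2M_j(v)M_l(v)M_l(u)}{\theta_j\theta_l}\right].$$
For Lipschitz $v$ we have $|M_l(v)|\le\eta\theta_l$. Also $\theta_l/\theta_j\le4^{j-l}$ for $j<l$. Writing $a_j=|M_j(u)|/\sqrt{\theta_j}$ and $b_j=|M_j(v)|/\sqrt{\theta_j}$, the bracket is bounded in absolute value by
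$$\eta\sum_ja_jb_j+\eta\sum_{j<l}2^{j-l}(a_jb_l+2b_ja_l)\le4\eta\Big(\sum_ja_j^2\Big)^{1/2}\Big(\sum_jb_j^2\Big)^{1/2}.$$
Part 3 follows from (7) and the Cauchy–Schwarz inequality. ∎

### 2.2 Cancellation by an $L_1$ Perturbation

**Lemma 2.** *Let $v$ be Lipschitz, let $r\in\mathbb R^T$, and put $u=v+r$. With $U$ as in Lemma 1, define*
$$B_x=\sum_{s,t}q_{st}\,|v_s-v_t|\min\{|v_s-v_t|,|r_s-r_t|\}.$$
*Then, for every $\delta>0$,*
$$H_x(u)\ge H_x(v)-2B_x,\tag{8}$$
$$H_x(u,r^+)\ge-B_x,\qquad H_x(u,r^-)\le B_x,\tag{9}$$
$$B_x\le\delta H_x(v)+\frac{4\eta}\delta\langle\pi(x),|r|\rangle.\tag{10}$$

*Proof.* For a pair $s,t$, write $\alpha=|v_s-v_t|$ and $\beta=|r_s-r_t|$. Inequality (8) follows from
$$(u_s-u_t)^2\ge(\alpha-\min\{\alpha,\beta\})^2\ge\alpha^2-2\alpha\min\{\alpha,\beta\}.$$

The difference $r_s^+-r_t^+$ is zero or has the sign of $r_s-r_t$, and its size is at most $\beta$. Its product with $u_s-u_t$ is therefore nonnegative if $\beta\ge\alpha$, and at least $-\alpha\beta$ otherwise. The same holds with $-r^-$ in place of $r^+$. This proves (9).

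The pairs with $\beta\le\delta\alpha$ contribute at most $\delta H_x(v)$ to $B_x$. Every other pair has $\alpha<2\max\{|r_s|,|r_t|\}/\delta$ and contributes at most $q_{st}\alpha^2$. Since $\alpha\le d(s,t)$, part 2 of Lemma 1 gives, for each $t$ and each $b\ge0$,
$$\sum_sq_{st}\alpha^2\,\mathbf 1(\alpha<b)\le\int_0^b2\rho\,\frac{\eta\pi_t}{2\rho}\,d\rho=\eta\pi_tb.$$
Take $b=2|r_t|/\delta$, sum over $t$, and use the symmetry of $q$ to obtain (10). ∎

### 2.3 Interpolation

*Proof (of Theorem 5).* Take $U$ from Lemma 1 with $\gamma'>\gamma$, and put $Y_i=V_i+Q_i$. For a constant $\kappa>0$ to be chosen, and $0\le z\le1$, let
$$x=a+\sqrt z\sum_iY_i+\kappa\sqrt{1-z}\,\Gamma,\qquad\psi(z)=\mathbf E\,U(x),$$
with $\Gamma$ independent of the other vectors. The function $\psi$ is continuous on $[0,1]$.

Fix $0<z<1$ and $i$, and set $x_y=x-(1-y)\sqrt z\,Y_i$ for $0\le y\le1$. Then $x_1=x$, and $x_0$ is independent of $(V_i,Q_i)$. Let $V_i'$ be a copy of $V_i$ independent of everything else, and define
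$$h_i=\mathbf E\int_0^1H_{x_y}(Y_i)\,dy,\qquad k_i=\mathbf E\int_0^1H_{x_y}(V_i)\,dy,$$
$$l_i=\mathbf E\,H_x(V_i'),\qquad p_i=\mathbf E\langle\pi(x),|Q_i|\rangle.$$
Since $\mathbf E\langle\pi(x_0),Y_i\rangle=0$, we have $\mathbf E\langle\pi(x),Y_i\rangle=\sqrt z\,h_i$. Together with gaussian integration by parts, this gives
$$\psi'(z)=\frac12\sum_i(h_i-\kappa^2l_i).\tag{11}$$

We first compare $l_i$ with $k_i$. By part 3 of Lemma 1, every Lipschitz $v$ satisfies
$$\Big|\sqrt{H_{x_y}(v)}-\sqrt{H_{x_0}(v)}\Big|\le2\eta\Big(\int_0^1H_{x_{y'}}(Y_i)\,dy'\Big)^{1/2}.$$
Apply this to $V_i$ and to $V_i'$. Because $\mathbf E\,H_{x_0}(V_i)=\mathbf E\,H_{x_0}(V_i')$, the triangle inequality in $L_2$ yields
$$\big|\sqrt{l_i}-\sqrt{k_i}\big|\le4\eta\sqrt{h_i}.\tag{12}$$

To prove (5), take all $Q_i=0$. Then $k_i=h_i$, so $l_i\ge(1-4\eta)^2h_i$, and $\psi'\le0$ for $\kappa=1/(1-4\eta)$. Apply part 1 of Lemma 1 at the two endpoints and let $\gamma'\downarrow\gamma$.

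For (4), we also compare $k_i$ with $h_i$. Use Lemma 2 with $v=V_i$ and $r=Q_i$, and write
$$p^\pm(y)=\langle\pi(x_y),Q_i^\pm\rangle,\qquad b_i=\mathbf E\int_0^1B_{x_y}\,dy\le k_i<\infty.$$
The derivative of $p^\pm$ is $\sqrt z\,H_{x_y}(Y_i,Q_i^\pm)$. So (9) implies
$$p^+(y)\le p^+(1)+\int_y^1B_{x_{y'}}\,dy',\qquad p^-(y)\le p^-(0)+\int_0^yB_{x_{y'}}\,dy'.$$
As $Q_i$ is centered and independent of $x_0$, we have $\mathbf E\,p^-(0)=\mathbf E\,p^+(0)\le p_i+b_i$. Consequently, for every $y$,
$$\mathbf E\langle\pi(x_y),|Q_i|\rangle\le2p_i+2b_i.$$
Now (10) gives $b_i\le\delta k_i+(8\eta/\delta)(p_i+b_i)$. Since $8\eta/\delta\le1/2$, it follows that $b_i\le2\delta k_i+16\eta p_i/\delta$. By (8),
$$(1-4\delta)k_i\le h_i+32\eta p_i/\delta.$$
Combining this with (12), and using $\sqrt{1-4\delta}+4\eta\le1$, we obtain
$$(1-4\delta)^2l_i\le h_i+32\eta p_i/\delta.$$

Finally, $\sum_ip_i\le L$, because $\pi(x)$ is a probability vector. Thus (11) with $\kappa=1-4\delta$ gives $\psi'\ge-16\eta L/\delta$. Integrate, apply part 1 of Lemma 1, and let $\gamma'\downarrow\gamma$. ∎

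## 3 Decomposing a Function Class

We treat two cases together.

- In the *fixed case*, $X_i=i$, functions are vectors in $\mathbb R^n$, and the multipliers $(w_i)$ are $(\sigma_i)$ or $(g_i)$. Put $h^\circ=h$.
- In the *random case*, the $X_i$ are i.i.d. from $P$, and we also allow $w_i\equiv1$. Put $h^\circ=h-Ph$.

Write $\|h\|^2=\sum_i\mathbf E\,h(X_i)^2$, and let $\|h\|_\infty$ be the essential supremum of $|h|$. Let $W$ be a centered gaussian process, linear in $h$, with $\mathbf E\,W(h)^2=\|h\|^2$.

Let $F$ be finite, with mean-zero members in the random case, and put $T=F\cup(-F)\cup\{0\}$. For a family of functions $h=(h_t)_{t\in T}$, define
$$S_w(h)=\mathbf E\max_t\sum_iw_ih_t(X_i),\qquad L(h)=\mathbf E\max_t\sum_i|h_t(X_i)|.$$
Passing from $h$ to $h^\circ$ does not increase $\|\cdot\|$, and at most doubles $\|\cdot\|_\infty$ and $L$.

Let $S$ be the minimum of $S_w$ over the allowed multipliers, for the family $h_t=t$. Then $S=nm/2$, and we may assume $S>0$.

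### 3.1 Chaining

We use the following published results. By (1) and (2), the expected suprema in their original statements are at most $CS$.

**Theorem 6 ([2]; [3] and [13, Theorem 6.8.3]).** *Each $t\in T$ can be written as $t=\phi_t+e_t$, so that*
$$\gamma_2(\{\phi_t\},\|\cdot\|)\le CS,\qquad L(e)\le CS.$$
*In the random case, one also has $\gamma_1(\{\phi_t\},\|\cdot\|_\infty)\le CS$.*

Subtracting the decomposition of the zero function, we may assume that $\phi_0=0$. Choose an admissible sequence on $T$ that attains these bounds up to a constant. In the random case, this is done by intersecting the two sequences and shifting the index by one.

Pick a representative of each cell, taking $0$ at level zero. Let $\phi_{k,t}$ be the value of $\phi$ at the representative of $A_k(t)$. Put $\Delta_{k,t}=\phi_{k,t}-\phi_{k-1,t}$, and let $D_{k,t}$ be the $\|\cdot\|$-diameter of $\{\phi_s:s\in A_k(t)\}$. Both depend on $t$ only through $A_k(t)$, and both vanish for large $k$. Moreover, $D_{k,t}$ is nonincreasing in $k$, and
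$$t=e_t+\sum_{k\ge1}\Delta_{k,t},\qquad\|\Delta_{k,t}\|\le D_{k-1,t},\qquad\sum_{k\ge1}2^{k/2}D_{k-1,t}\le CS.\tag{13}$$
In the random case, we also have
$$\sum_{k\ge1}2^k\|\Delta_{k,t}\|_\infty\le CS.\tag{14}$$

We need the usual chaining bound in a form that can be averaged.

**Lemma 3.** *For $k\ge1$ and $A\in\mathcal A_k$, let $\xi_{k,A}$ be a sum of independent centered variables, with total variance at most $\alpha_{k,A}^2$ and with terms bounded by $\beta_{k,A}$. Suppose that these all vanish for large $k$. Put $c_{k,A}=2^{k/2}\alpha_{k,A}+2^k\beta_{k,A}$. Then*
$$\mathbf E\max_t\sum_k\big(\xi_{k,A_k(t)}-2c_{k,A_k(t)}\big)\le\sum_k\sum_{A\in\mathcal A_k}e^{-2^{k+1}}c_{k,A}.$$

*Proof.* Bernstein's inequality gives $\Pr(\xi_{k,A}>yc_{k,A})\le e^{-y2^k}$ for $y\ge2$. Hence $\mathbf E(\xi_{k,A}-2c_{k,A})^+\le e^{-2^{k+1}}c_{k,A}$. Bound the maximum by the sum of all these positive parts. ∎

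### 3.2 Separating Small and Large Values

The two errors in (4) can both be made small if $\gamma L$ is much smaller than $S^2$. Truncation at a single threshold only gives $\gamma L\le CS^2$. We therefore leave a band between the small and the large values, and average over many disjoint bands.

*Proof (of Theorems 2 and 3 for finite $F$).* It suffices to take $\varepsilon\le1/20$ and obtain the factor $1+C\varepsilon$. Put $J=\lceil\varepsilon^{-2}\rceil$ and $\zeta_j=\varepsilon^{2+5j}$ for $j\ge0$. For $j\ge1$, write
$$\Delta_{k,t}=\Delta^{j,\mathrm{small}}_{k,t}+\Delta^{j,\mathrm{mid}}_{k,t}+\Delta^{j,\mathrm{large}}_{k,t}.$$
The small part keeps the values of size at most $\zeta_j2^{-k/2}D_{k-1,t}$. The large part keeps those of size greater than $\zeta_{j-1}2^{-k/2}D_{k-1,t}$. The middle part keeps the rest. Define
$$v^j_t=\sum_k\big(\Delta^{j,\mathrm{small}}_{k,t}\big)^\circ,\qquad r^j_t=e_t^\circ+\sum_k\big(\Delta^{j,\mathrm{large}}_{k,t}\big)^\circ,\qquad v_t=\frac1J\sum_{j=1}^Jv_t^j.$$
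Since $t^\circ=t$, we have
$$v^j_t+r^j_t=t-\sum_k\big(\Delta^{j,\mathrm{mid}}_{k,t}\big)^\circ,\qquad t-v_t^j=r_t^{j+1}.\tag{15}$$

*Small values.* For $s,s'\in A_k(t)$, the increments up to level $k$ agree. Therefore
$$\|v_s^j-v_{s'}^j\|_\infty\le4\zeta_jD_{k,t}\sum_{l>k}2^{-l/2}\le10\,\zeta_j2^{-k/2}D_{k,t}.$$
Let $d_j(s,t)=\|v_s^j-v_t^j\|_\infty$ and $\bar d(s,t)=\|v_s-v_t\|_\infty$. The same partitions serve for every $j$, so (13) gives
$$\gamma_1(T,d_j)\le C\zeta_jS,\qquad\gamma_1(T,\bar d)\le C\varepsilon^2S.\tag{16}$$

*Large values.* By the choice of threshold and (13),
$$\sum_i\mathbf E\big|\Delta^{j,\mathrm{large}}_{k,t}(X_i)\big|\le2^{k/2}D_{k-1,t}/\zeta_{j-1}.$$
The sum over $k$ is at most $CS/\zeta_{j-1}$. In the fixed case these sums are not random. In the random case, apply Lemma 3 to the centered sums of $|\Delta^{j,\mathrm{large}}_{k,t}(X_i)|$, with $\alpha=D_{k-1,t}$ and $\beta=\|\Delta_{k,t}\|_\infty$. By (3), (13) and (14), the fluctuations add at most $CS$ to the expected maximum. In both cases,
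$$L(r^j)\le CS/\zeta_{j-1}.\tag{17}$$

*Middle values.* Let $w$ be the multipliers that attain $S$. If they are gaussian, replace them by $w_i=g_i\mathbf 1(|g_i|\le1/\varepsilon)$. By Jensen's inequality, this does not increase the expected maximum. In every case,
$$|w_i|\le1/\varepsilon,\qquad\nu:=(\mathbf E\,w_i^2)^{1/2}\in[1-\varepsilon,1],\qquad\mathbf E\max_t\sum_iw_it(X_i)\le S.$$

Apply Lemma 3 to the sums $-\sum_iw_i(\Delta^{j,\mathrm{mid}}_{k,t})^\circ(X_i)$. Their terms are bounded by $2\varepsilon2^{-k/2}D_{k-1,t}$, since $\zeta_{j-1}\le\varepsilon^2$. So we may take
$$c^j_{k,A_k(t)}=2^{k/2}\big(\|\Delta^{j,\mathrm{mid}}_{k,t}\|+2\varepsilon D_{k-1,t}\big).$$
Put $a_t^j=-2\sum_kc^j_{k,A_k(t)}$ and $\rho_j=\sum_k\sum_{A\in\mathcal A_k}e^{-2^{k+1}}c^j_{k,A}$. By (15),
$$\mathbf E\max_t\Big(a_t^j+\sum_iw_i(v_t^j+r_t^j)(X_i)\Big)\le S+\rho_j.\tag{18}$$
For fixed $k$ and $t$, the middle parts have disjoint supports as $j$ varies. Hence
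$$\frac1J\sum_{j=1}^J\|\Delta^{j,\mathrm{mid}}_{k,t}\|\le\frac{\|\Delta_{k,t}\|}{\sqrt J}\le\varepsilon D_{k-1,t}.$$
Together with (3) and (13), this shows that
$$\frac1J\sum_{j=1}^Ja_t^j\ge-C\varepsilon S\quad\text{for every }t,\qquad\frac1J\sum_{j=1}^J\rho_j\le C\varepsilon S.\tag{19}$$

*Comparison.* Apply (4) with the pseudometric $d_j/\varepsilon$ and with
$$V_i=(w_iv_t^j(X_i))_t,\qquad Q_i=(w_ir_t^j(X_i))_t,\qquad\delta=\varepsilon,\qquad\eta=\varepsilon^3\zeta_{j-1}.$$
These vectors are centered, and $\Gamma$ has the law of $(\nu W(v_t^j))_t$. By (16) and (17),
$$\frac\gamma\eta\le\frac{C\zeta_jS}{\varepsilon^4\zeta_{j-1}}=C\varepsilon S,\qquad\frac{\eta L}\delta\le\varepsilon^2\zeta_{j-1}\cdot\frac{CS}{\varepsilon\zeta_{j-1}}=C\varepsilon S.$$
So (18) implies
$$\mathbf E\max_t\big(a_t^j+(1-4\varepsilon)\nu W(v_t^j)\big)\le S+\rho_j+C\varepsilon S.$$
Average over $j$. By convexity of the maximum, linearity of $W$, and (19),
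$$\mathbf E\max_tW(v_t)\le(1+C\varepsilon)S.$$

Now use the pseudometric $\bar d$, with $a=0$, $\delta=\varepsilon$ and $\eta=\varepsilon/16$. By (5) and (16),
$$S_w(v)\le(1+C\varepsilon)S\tag{20}$$
for $w=\sigma$, and in the random case also for $w\equiv1$ and $w\equiv-1$. Next apply (4) conditionally on the sample, with $V_i=(\sigma_iv_t(X_i))_t$ and $Q_i=0$. It gives $(1-4\varepsilon)S_g(v)\le S_\sigma(v)+C\varepsilon S$. Thus (20) holds for $w=g$ as well.

Set $f'=(v_f-v_{-f})/2$. For each allowed $w$,
$$\mathbf E\max_f\Big|\sum_iw_if'(X_i)\Big|\le\frac{S_w(v)+S_{-w}(v)}2\le(1+C\varepsilon)S.$$
Finally, (15) and (17) give
$$\mathbf E\max_f\sum_i|f-f'|(X_i)\le\frac1J\sum_{j=1}^JL(r^{j+1})\le C\varepsilon^{-2-5J}S.$$
Since $S=nm/2$, these are the required bounds. ∎

## 4 Examples

### 4.1 The Constant One

Let $F=\{f\}$, where $|f|\equiv1$. In the random case, let $f$ have mean zero. On every sample, $\hat G_n(F)=\sqrt{8/(\pi n)}$. For any $f'$, the Cauchy–Schwarz inequality gives
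$$\hat G_n(\{f'\})=\frac2n\sqrt{\frac2\pi}\Big(\sum_if'(X_i)^2\Big)^{1/2}\ge\hat G_n(F)\big(1-\|f-f'\|_{1,n}\big).\tag{21}$$
Here $m\le\hat G_n(F)\le2/\sqrt n$. Fix any $K$. For large $n$, a perturbation of (expected) size at most $Km$ leaves a gaussian complexity of at least $(1-2K/\sqrt n)\,m$. So no constant below one is possible in Theorem 2 or Theorem 3.

### 4.2 The Size of the Perturbation

Let $F$ be the standard basis of $\mathbb R^n$, with $n$ large, so that $m=\hat R_n(F)=2/n$. If $\|f-f'\|_{1,n}\le m/4$, then each vector moves by at most $1/2$ in Euclidean norm. The images are then $(\sqrt2-1)$-separated, and Sudakov's inequality gives
$$\hat G_n(F')\ge c\sqrt{\ln n}\;m.$$
Thus a perturbation of size $m/4$ leaves the order of the loss in (1) unchanged.

The same conclusion holds, for large $n$, if the perturbation has size $Km$ in the empirical $L_p$ norm, for fixed $K$ and $1<p\le2$. Indeed, each vector then moves by at most $2Kn^{1/p-1}$. So $L_1$ cannot be replaced by any $L_p$ with $p>1$ in Theorem 2.

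For Theorem 3, let $P$ be uniform on $n^2$ points, and let $F=\{\mathbf 1_A-P(A):|A|\le n\}$. Taking $A$ to be the set of sample points gives $Z_n(F)\ge2-2/n$. On the other hand, $|\sum_i\sigma_i\mathbf 1_A(X_i)|$ is at most the larger of the numbers of positive and negative signs. Hence $m\le R_n(F)\le1+o(1)$. A mean-zero perturbation of expected size at most $m/4$ therefore has
$$Z_n(F')\ge Z_n(F)-m/2\ge(3/2-o(1))\,m.$$

### 4.3 Penalized Complexities and Bounded Noise

*Proof (of Theorem 4).* Take any map $f\mapsto f'$ with bounded image $F'$, and apply Theorem 2 to $F'$. Composing the two maps gives
$$\hat G_n^\lambda(F)\le\big(1+\varepsilon+\lambda K(\varepsilon)\big)\hat R_n(F')+\lambda\sup_f\|f-f'\|_{1,n}.$$
Hence $\hat G_n^\lambda(F)\le(1+\varepsilon+\lambda K(\varepsilon))\hat R_n^\lambda(F)$, and the same holds with the two complexities exchanged. Let $\varepsilon$ be a large constant multiple of $\sqrt{\ln\ln(1/\lambda)/\ln(1/\lambda)}$. For small $\lambda$ we then have $\lambda K(\varepsilon)\le\sqrt\lambda\le\varepsilon<1$. This proves the upper bound.

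For the lower bound, let $n$ be the least even integer with $n\ge8/(\pi\lambda^2)$, and let $F=\{(1,\dots,1)\}$. Then $\hat G_n(F)\le\lambda$, so (21) shows that $\hat G_n^\lambda(F)=\hat G_n(F)$. Wallis' inequality $\binom{2k}k4^{-k}\le(\pi(k+1/4))^{-1/2}$ gives
$$\hat R_n^\lambda(F)\le\hat R_n(F)=2\binom n{n/2}2^{-n}\le\Big(1+\frac1{2n}\Big)^{-1/2}\hat G_n(F).$$
Since $n\le C/\lambda^2$, the logarithm of the ratio is at least $c\lambda^2$. ∎

Theorem 2 also says that, for noise with uniformly small coordinates, domination by gaussians and domination by signs are nearly the same property. The coordinates may be arbitrarily dependent.

**Corollary 1.** *Let $0<\varepsilon<1$, and let $\xi$ be a random vector in $\mathbb R^n$ with $\max_i|\xi_i|\le\varepsilon/(2K(\varepsilon))$. If $\mathbf E\,N(\xi)\le\mathbf E\,N(g)$ for every seminorm $N$, then $\mathbf E\,N(\xi)\le(1+2\varepsilon)\,\mathbf E\,N(\sigma)$ for every seminorm $N$. The same holds with $g$ and $\sigma$ exchanged.*

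*Proof.* Write $N(x)=\frac2n\sup_{f\in F}|\langle f,x\rangle|$ for a bounded set $F$, and define $N'$ in the same way from the class $F'$ of Theorem 2. Then $N(\xi)\le N'(\xi)+\varepsilon m$. Under either hypothesis, $\mathbf E\,N'(\xi)\le(1+\varepsilon)m$. ∎

## A Infinite Classes

For Theorem 2, we may assume $m>0$. Choose a finite $m$-net $F_0\subset F$ in the norm $\|\cdot\|_{1,n}$, and apply the finite case to $F_0$. Send each $f$ to the image of a nearest point of $F_0$. This increases $K(\varepsilon)$ by at most one.

For Theorem 3, let finite classes $F_N$ increase to $F$, and let $f\mapsto f_N'$ be the maps constructed in Section 3. By (13), the functions $f_N'$ are bounded in $L_2(P)$, uniformly in $N$. Along a diagonal subsequence, $f_N'$ converges weakly to a mean-zero function $f'$ for every $f\in F$.

Restrict the suprema in Theorem 3 to a fixed finite subclass. Each of the four quantities to be bounded is then a convex continuous function of finitely many elements of $L_2(P)$, and so is weakly lower semicontinuous. The bounds therefore hold for the limits on every finite subclass. Monotone convergence gives them for $F$.
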